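# Virtual Machine Trading without Long-Run Price Impact: Stateless Double Auctions for Backpressure Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud that values virtual machines (VMs) by its job backlog bids truthfully in each round of a truthful auction. Its rivals' backlogs react to what it buys, however, so it may still profit from lying over the long run. Can a one-shot auction remove this incentive, and at what cost? We consider $F$ clouds with arbitrary bounded stationary ergodic workloads, each trading an equal, divisible, always-running pool of VMs. For sufficiently large $F$, we construct a deterministic, anonymous double auction that has no memory and takes one number from each cloud. It is truthful, individually rational and ex-post budget balanced, and it may leave VMs unused. Suppose the optimal gain from trade is at least $\rho F$, for a fixed $\rho>0$. Then the gain from any unilateral deviation from backpressure, even a clairvoyant one, vanishes as the Lyapunov parameter grows with $F$ fixed. In the same limit, the total welfare loss is $O(F^{2/3})$ per slot. We prove a matching lower bound for memoryless auctions that are deterministic, anonymous and continuous, charge threshold prices, treat bidders as substitutes, and have unique steady-state allocations.

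## I. Introduction

Li, Wu, Li and Lau [1] proposed a simple architecture for a cloud federation. Each cloud runs a Lyapunov scheduling algorithm with parameter $V$, which values a VM at the cloud's backlog divided by $V$. A broker runs a truthful double auction on these values in every slot. Nobody needs to know or report workload statistics. The aim is that each cloud maximizes its own long-run profit while the federation attains nearly optimal welfare.

Truthfulness in each slot does not deliver the first goal. Suppose one unit is sold per slot by a second-price auction. Cloud 1 has unlimited jobs worth $3/4$ each. Cloud 2 has half a unit of work per slot, worth 1 per unit. If cloud 1 always bids $w\in(0,1)$, the backlog of cloud 2 moves until its bid hovers at $w$. Cloud 1 then wins half of the slots and earns about $(3/4-w)/2$. Truthful bidding earns nothing, while a very low bid earns almost $3/8$, however large $V$ is. This is demand reduction [2], carried out through a rival's queue. The proof of individual optimality in [1, Theorem 6] does not account for this reaction.

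The difficulty appears to be built into the architecture. Efficiency requires prices to respond to demand, and demand responds to prices. A broker who sees only one current marginal value per cloud cannot tell what the others would have bid had one cloud behaved differently. We show that the feedback can nevertheless be removed. Our contributions are as follows.

*First*, for large federations with equal, always-running tradable pools, we design a stateless double auction in which a cloud has no long-run effect on the terms it is offered. Backpressure is then a best response to backpressure as $V\to\infty$, with no residual error depending on $F$. Under exact budget balance, this holds when the gain from trade is at least $\rho F$. With a subsidy of $O(F^{-1/3})$ per cloud, it holds for all workloads in the model.

*Second*, the clouds' total profit comes within $O((F/\rho)^{2/3})$ of the offline optimum. Workloads may be heterogeneous and correlated. The welfare theorem in [1] assumes identically distributed clouds.

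*Third*, the exponent $2/3$ is optimal among *regular* auctions, the class described in the abstract and defined in Sec. VI-C. This class contains our auction.

The results are asymptotic. Our constants are large, and we make no claim about federations of practical size.

Sec. II reviews related work and Sec. III gives the model. Sec. IV describes the bidding algorithm and Sec. V the auction. Sec. VI states the guarantees, and Sec. VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Queue-Driven and Paced Bidding

The bidding rule comes from [1], and our drift estimates are standard Lyapunov arguments [3]. The failure of single-round truthfulness against adaptive bidders is known in advertising auctions [4]–[6]. For value-maximizing auto-bidders, Alimohammadi *et al.* [6] show that every truthful, symmetric, scale-invariant auction can be manipulated. They also show that first-price auctions with uniform bidding cannot. Their objective and market differ from ours.

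Large-market arguments bound the gain from manipulation by a quantity that vanishes as the market grows [7], [8]. Dynamic mechanisms control it by using a model of the environment [9] or the history of play [10]. Our auction uses neither, and the gain vanishes at a fixed market size.

### B. Resource Trading Mechanisms

McAfee's double auction [11] gives up at most one trade among single-unit traders. Its multi-unit successors [12], [13] are truthful and asymptotically efficient. They elicit demand curves, directly or along a price clock. Scalar-bid mechanisms [14], [15] have efficient Nash equilibria when a deviator takes the other *bids* as fixed. Here those bids react. Reichelstein [16] studied the additional communication that dominant-strategy incentives require.

Three earlier ideas inform the construction. Satterthwaite and Sonnenschein [17] connect strategy-proofness with acyclic influence among agents. Serial cost sharing [18] uses a common nonlinear tariff with a quantity threshold. Consensus estimates [19] use rounding to make a statistic insensitive to one bidder. Our new step is to interleave the movement of a tariff with that of a rounding grid, so that the rivals' *reactions* are rounded away. We know of no earlier auction with the guarantees below.

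## III. System Model and Auction Framework

### A. Federation of Clouds

There are $F$ clouds and one type of divisible VM. Independent types can be traded in parallel. Each cloud keeps a tradable pool of one unit running. Its net purchase in slot $t$ is $x_i(t)\in[-1,1]$.

After the auction, cloud $i$ chooses an action $(a,f)$ from a nonempty compact set $A_i(t)\subset[-B,B]^2$, where $B\ge2$. The number $a$ is arriving work, less dropped work and work served on the cloud's own capacity. The number $f$ is revenue, less drop penalties and operating costs. This covers job dropping and switching non-tradable servers on and off under varying electricity prices.

Each process $A_i(\cdot)$ is stationary and ergodic. The laws are unknown, and the processes may be correlated. The backlog evolves as

$$Q_i(t+1)=\min\{V,\max\{0,\,Q_i(t)+a_i(t)-x_i(t)\}\}.$$

Overflow above $V$ is dropped at the maximum penalty, normalized to 1. If work leaves in FIFO order and at least $r_{\min}>0$ arrives in each slot, no job waits more than $V/r_{\min}+1$ slots.

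The always-running pool is a restriction relative to [1], where a sell-bid also depends on the current electricity price.

### B. Inter-cloud VM Trading with Double Auction

A *stateless auction* is a fixed map from bids $b\in[0,1]^F$ to net purchases $x_i(b)\in[-1,1]$ and payments $P_i(b)$. It is *feasible* if $\sum_i x_i\le0$, so the broker may leave VMs unused. It is *ex-post budget balanced* if $\sum_iP_i\ge0$ for all $b$.

Write $x^\pm=\max\{\pm x,0\}$. The auction has *threshold prices* if $x_i$ is nondecreasing in $b_i$ and the utility $U_i(b)=b_ix_i(b)-P_i(b)$ satisfies

$$U_i(b)=\int_0^{b_i}x_i(w,b_{-i})^+\,dw+\int_{b_i}^1x_i(w,b_{-i})^-\,dw.\tag{1}$$

Each unit is then priced at the critical bid at which it would still be traded. By (1), $U_i$ is nonnegative and convex in $b_i$, with subgradient $x_i$. Such an auction is therefore individually rational and truthful within a slot [20].

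### C. Individual Selfishness

A cloud's profit in a slot is $f_i-P_i$, less its overflow. Let $\langle\cdot\rangle$ denote the average over the first $T$ slots.

Inequalities involving $o(1)$ hold almost surely, with $T\to\infty$ first and then $V\to\infty$, for a fixed federation. They are uniform over initial backlogs, tie-breaking and deviations.

An algorithm is a *long-run equilibrium* if no cloud can raise its average profit by more than $o(1)$ by deviating while all others run the algorithm. A deviation is any sequence of bids and actions. It may depend on the past and future workloads of all clouds.

### D. Social Welfare

Define

$$\gamma_{i,t}(v)=\max_{(a,f)\in A_i(t)}(f-va),\qquad G_i=\mathbb E\gamma_{i,t},\qquad u_i(z)=\min_{v\in[0,1]}\{G_i(v)+vz\}.$$

The function $G_i$ is convex. The function $u_i$ is concave, nondecreasing and 1-Lipschitz. Let

$$\Pi^*=\max\Big\{\sum_iu_i(z_i):z\in[-1,1]^F,\ \sum_iz_i\le0\Big\}.$$

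Lemma 1 below shows that $\Pi^*$ bounds the long-run welfare of every offline schedule. It also shows that $u_i(0)$ is the limiting optimal profit of cloud $i$ operating alone. A federation is *$\rho$-thick* if

$$\Pi^*-\sum_iu_i(0)\ge\rho F.$$

## IV. Dynamic Individual-Profit Maximization Algorithm

**Algorithm 1 (Backpressure).** In slot $t$, cloud $i$ does the following.

1. Bid $b_i(t)=Q_i(t)/V$.
2. Choose an action maximizing $f-b_i(t)a$, breaking ties arbitrarily.
3. Update the backlog.

**Lemma 1 (Drift Bounds).** *The following hold under any auction.*

*(a) For every strategy of cloud $i$ and every $v\in[0,1]$,*
$$\langle\mathrm{profit}_i\rangle\le G_i(v)+\langle vx_i-P_i\rangle+o(1).$$

*(b) Under backpressure, $\langle\mathrm{profit}_i\rangle\ge\langle G_i(b_i)+U_i(b)\rangle-o(1)$.*

*(c) Under backpressure, if $v$ minimizes $G_i(v)+vr$ on $[0,1]$, then*
$$\langle(b_i-v)^+(x_i-r)\rangle\le o(1),\qquad\langle(v-b_i)^+(r-x_i)\rangle\le o(1).$$

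The proof is in Appendix A.

## V. Double Auction Mechanism

The broker selects a tariff from a family indexed by $\theta$. It does so by adding up *rounded* demands.

As $\theta$ grows, two moves alternate. In the first, the marginal price rises on a short interval of quantities that lies inside one rounding cell. Clouds may react, but only within that cell. In the second, the tariff is frozen while the rounding grid shifts to cover the next interval. Pauses separate the two moves, and one cloud cannot push $\theta$ across a pause.

**1. Parameters.** Fix $\rho\in(0,1]$ and $F\ge10^{21}\rho^{-5}$. Set

$$\delta=10^4(\rho^2F)^{-1/3},\qquad\tau=100\delta,\qquad\ell=1/\lceil\sqrt{\delta F}\rceil,$$
$$\epsilon=\delta\ell^2/8,\qquad\Theta=16/(\delta\ell),\qquad W=2\ell F+12\Theta.$$

These choices give

$$\delta\le\rho/1000,\qquad4\le W\le400\sqrt{F/\delta}\le\rho\delta F/2000.\tag{2}$$

For $k\in\mathbb Z$ and $\theta\in[4k,4k+4]$, let $R(\theta)=k+\min\{\theta-4k,1\}$. The tariff offset and the grid offset are

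$$\kappa(\theta)=(\ell-\epsilon)R(\theta),\qquad\sigma(\theta)=\epsilon R(\theta-2).$$

**2. Tariff.** The marginal price at net quantity $x$ is

$$y(x;\theta)=\delta\Big\lfloor\frac{x+\kappa(\theta)}2\Big\rfloor+\tau(2\operatorname{sgn}x+x).$$

Let $Y(x;\theta)=\int_0^xy(s;\theta)\,ds$. The demand at bid $v$ is

$$g(v;\theta)=\arg\max_{x\in[-1,1]}\{vx-Y(x;\theta)\}.$$

Since $Y$ is $\tau$-strongly convex in $x$, the function $g$ is well defined and continuous. It is nonincreasing in $\theta$, and nondecreasing and $1/\tau$-Lipschitz in $v$. We apply $g$ to bid vectors coordinatewise.

**3. Winner Determination.** For each integer $j$, let $\varphi$ rise linearly from $j\ell$ to $(j+1)\ell$ on $[j\ell,j\ell+\epsilon]$ and stay constant on $[j\ell+\epsilon,(j+1)\ell]$. Define the *rounded excess demand* and the *budget guard* by

$$E(\theta,x)=\sum_j\varphi(x_j-\sigma(\theta))+W-12\theta,\qquad K(x)=\sum_j(x_j+\delta x_j^+).$$

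The broker chooses

$$\theta(b)=\max\{\theta:E(\theta,g(b;\theta))\ge0\ \text{and}\ K(g(b;\theta))\ge0\}.\tag{3}$$

**4. Pricing and Allocation.** Cloud $i$ receives $x_i(b)=g(b_i;\theta(b))$ and pays according to (1).

The price step costs $O(\delta F)$ in welfare, rounding costs $O(\ell F)$, and the pauses cost $O(1/(\delta\ell))$. Balancing these terms gives $F^{2/3}$.

## VI. Performance Analysis

### A. Properties of the Double Auction Mechanism

**Theorem 1 (One-Slot Properties).** *For $F\ge10^{21}\rho^{-5}$, the auction of Sec. V is well defined, anonymous, feasible, truthful, individually rational and ex-post budget balanced.*

The proof is in Appendix B. The next lemma, proved in Appendix C, is the reason for the design.

**Lemma 2 (Reactions Are Rounded Away).** *Let $u$ be continuous and concave on $[-1,1]$, and let $\xi(\theta)$ maximize $u-Y(\cdot\,;\theta)$. If $\theta,\theta',\theta''$ lie in an interval of length 1, then $|\xi(\theta')-\xi(\theta'')|\le\ell$ and*

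$$\varphi(\xi(\theta')-\sigma(\theta))=\varphi(\xi(\theta'')-\sigma(\theta)).$$

The lemma applies both to the linear valuation behind a single bid and to the long-run valuation $u_j$. Near a steady state, a rival's rounded demand is therefore the same before and after its queue adjusts.

### B. Optimality of Individual Profit and Social Welfare

**Theorem 2 (Individual Profit Optimality).** *Consider a $\rho$-thick federation with $F\ge10^{21}\rho^{-5}$ under the auction of Sec. V. Suppose all clouds other than $i$ run backpressure. There is a function $U_i^\infty$, independent of the strategy of cloud $i$, such that for every $\eta>0$,*

$$\max_{w\in[0,1]}|U_i(w,b_{-i}(t))-U_i^\infty(w)|\le\eta$$

*in all but an $o(1)$ fraction of slots. Consequently, backpressure is a long-run equilibrium.*

The proof, in Appendix D, confines $\theta(b(t))$ to a short interval under every deviation and then applies Lemma 2.

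**Theorem 3 (Social Welfare).** *Let $F\ge10^{21}\rho^{-5}$, and let all clouds run backpressure under the auction of Sec. V. In every federation, thick or not, cloud $i$ earns at least $u_i(0)-o(1)$ on average, and*

$$\sum_i\langle\mathrm{profit}_i\rangle\ge\Pi^*-4\tau F-o(1)=\Pi^*-O\big((F/\rho)^{2/3}\big)-o(1).$$

The broker's surplus counts as lost in this bound. Thickness is needed in Theorem 2 only to keep the budget guard inactive.

**Corollary 1.** *Let $F\ge10^{21}$, set $\rho=1$, and delete the condition on $K$ from (3). The resulting auction is feasible, truthful and individually rational. Its deficit is at most $2W=O(F^{2/3})$ in every slot. The conclusions of Theorems 2 and 3 hold in every federation.*

Both statements are proved in Appendix E.

### C. A Matching Lower Bound

A *simple cloud* of type $(h,r)$, with $h\in[0,1]$ and $r\in(0,2]$, has the constant action set

$$\{(a,h(a-r)):-2\le a\le r\}.$$

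It has net load $r$ and drop penalty $h$, and $u(z)=h\min\{z-r,0\}$.

A *rest point* of a federation of simple clouds is a profile $b\in\prod_j[0,h_j]$ such that, for all $j$,

$$b_j>0\Rightarrow x_j(b)\le r_j,\qquad b_j<h_j\Rightarrow x_j(b)\ge r_j.\tag{4}$$

With suitable tie-breaking, backpressure stays at a rest point forever.

A feasible stateless auction with threshold prices is *regular* if:

1. its allocation is anonymous and continuous;
2. $x_j$ is nonincreasing in $b_i$ for $i\ne j$ (*substitutes*);
3. in each federation of simple clouds, all rest points have the same allocation.

**Theorem 4 (Optimality of the Exponent).** *The auctions of Theorem 1 and Corollary 1 are regular. Conversely, let $F$ be sufficiently large. Take any regular auction under which backpressure is a long-run equilibrium in every $1/6$-thick federation of simple clouds. Then some such federation has a rest point whose welfare is at least $F^{2/3}/200$ below $\Pi^*$, where welfare includes the broker's surplus or deficit.*

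The lower bound does not assume budget balance. For fixed $\rho\le1/6$, the optimal worst-case loss of a regular auction that keeps backpressure in equilibrium on $\rho$-thick federations is thus $\Theta(F^{2/3})$. The proof is in Appendix F.

## VII. Conclusion

In a large, thick federation with equal always-running pools, a memoryless double auction can make backpressure individually optimal over the long run and nearly efficient. Among regular auctions, this costs $\Theta(F^{2/3})$ in welfare.

Three questions remain open:

- whether the lower bound holds without regularity;
- whether thickness can be dropped under exact budget balance;
- whether sell-bids may follow rapidly changing electricity prices.

## Appendix A: Proof of Lemma 1

Drop the index $i$ and put $C=B+1$. We first show that

$$|\langle\gamma_t(v(t))-G(v(t))\rangle|\le o(1)\tag{5}$$

simultaneously for all sequences $v(t)\in[0,1]$ whose steps are at most $C/V$.

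Let $\Delta_n(t)=\max_v|n^{-1}\sum_{s=t}^{t+n-1}\gamma_s(v)-G(v)|$. All $\gamma_s$ are bounded and $B$-Lipschitz. The ergodic theorem, applied on a finite net of values $v$, therefore gives $\mathbb E\Delta_n\to0$.

Freezing $v(\cdot)$ on a window of length $n$ changes the window average in (5) by at most $2BCn/V$. Now average over the starting slot of the window. By the ergodic theorem, the upper limit of the left side of (5) is at most $\mathbb E\Delta_n+2BCn/V$. Taking $n=\lceil\sqrt V\rceil$ proves (5).

*(a)* Let $d$ denote the overflow. We have $\sum_{t<T}(a-x-d)\le V$ and $f\le\gamma_t(v)+va$. Since $0\le v\le1$, the claim follows.

*(b)* Overflow requires $b\ge1-C/V$, and truncation at zero requires $b\le C/V$. Squaring the queueing law thus gives

$$b(a-x)-d\ge\frac{Q(t+1)^2-Q(t)^2}{2V}-\frac{2C^2}V.$$

The profit equals $\gamma_t(b)+U+b(a-x)-d$. Sum over slots and apply (5).

*(c)* The one-slot increase of $((b-v)^+)^2$ is at most $2(b-v)^+(a-x)/V+C^2/V^2$. Hence $\langle(b-v)^+(x-a)\rangle\le o(1)$.

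Put $v'=\max\{b,v\}$. Optimality of the action gives $(b-v)^+a\le\gamma_t(v)-\gamma_t(v')$. The choice of $v$ gives $G(v)-G(v')\le(b-v)^+r$. Combining these with (5) proves the first inequality. For the second, use $((v-b)^+)^2$ and $v'=\min\{b,v\}$. ∎

## Appendix B: Proof of Theorem 1

**Basic estimates.** Put $\pi(\theta)=\delta(\kappa(\theta)-1)/2$. Then

$$|y(x;\theta)-\pi(\theta)-\tau(2\operatorname{sgn}x+x)|\le\delta.\tag{6}$$

The optimality conditions for $g$ give

$$\begin{aligned}g(v;\theta)\ge q>0&\ \Rightarrow\ v\ge\pi(\theta)+2\tau+\tau q-\delta,\\ g(v;\theta)\le q\in[0,1)&\ \Rightarrow\ v\le\pi(\theta)+2\tau+\tau q+\delta.\end{aligned}\tag{7}$$

The mirror images hold for sales.

For $|\theta|\le\Theta$ we have $|\pi(\theta)|\le3$ and $|\sigma(\theta)|\le\ell$. Since $|\varphi(s)-s|\le\ell$, it follows that

$$\sum_jx_j\le E(\theta,x)\le\sum_jx_j+2W.\tag{8}$$

Both functions in (3) are continuous, nonincreasing in $\theta$ and nondecreasing in $b$. The first decreases in $\theta$ at rate at least 12. At fixed $\theta$, one cloud changes $E$ by at most 2, because $\varphi(s+2)=\varphi(s)+2$. It changes $K$ by less than 3.

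**Feasibility.** We have $\pi(\Theta)>3/2$ and $\pi(-\Theta)<-3/2$. So every cloud sells one unit at $\Theta$ and buys one unit at $-\Theta$. Hence $\theta(b)$ exists, lies in $(-\Theta,\Theta)$ and is nondecreasing in $b$. At $\theta(b)$ we have $\min\{E,K\}=0$.

Let $D=\sum_jx_j^+$ and $S=\sum_jx_j^-$. By (8) and the definition of $K$,

$$D\le S\le(1+\delta)D.\tag{9}$$

**Truthfulness and individual rationality.** It suffices to show that $x_i$ is nondecreasing in $b_i$. Suppose that raising $b_i$ lowers $x_i$. Then $\theta$ rises strictly, and no allocation rises. Both $E$ and $K$ therefore fall strictly. One of them was zero, which contradicts (3).

**Budget balance.** If $D=0$, nobody trades or pays. Assume $D>0$, and write $\theta=\theta(b)$ and $\pi=\pi(\theta)$.

Index the units traded by cloud $i$ by $q\in(0,|x_i|]$. A *test* of unit $q$ is a lower bid $w$ by a buyer, or a higher bid $w$ by a seller, at which the cloud still trades at least $q$ in the same direction. We allow $w=b_i$. Primes denote the outcome of a test. The unit's price is the extreme test bid.

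Call a unit *good* if $|\pi'-\pi|\le\tau+2\delta$ in all its tests. By (7), a good bought unit paired with a good sold unit earns the broker at least $2\tau-6\delta$. The unpaired sales cost at most $S-D\le\delta D$.

In a buyer's test with $E'=0$, we have $0\ge-2+12(\theta-\theta')$. Hence

$$\theta-\theta'\le1/6\quad\text{and}\quad|\pi'-\pi|\le\delta.\tag{10}$$

*Case 1: $D\ge3W/\delta$.* By (8), $K\ge W>3$, so $E=0$. Every buyer's test has $K'>0$, so (10) applies. Every seller's test has $0\le E'\le2-12(\theta'-\theta)$. All units are therefore good, and the surplus is positive.

*Case 2: $D<3W/\delta$.* A buyer's test has $S'\le S$, and a seller's test has $D'\le D$. By (2) and (9), every test has $D',S'\le0.003F$.

Let $\mu$ be a median of $b$. In any test, at least $F/2-1$ other clouds bid at least $\mu$, and at least as many bid at most $\mu$. Hence $|g(\mu;\theta')|\le1/100$. By (7),

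$$\text{bought unit }q\text{ costs at least }\mu+\tau q-3\delta,\quad\text{sold unit }q\text{ earns at most }\mu-\tau q+3\delta.\tag{11}$$

The surplus is thus at least $\frac\tau2\sum_jx_j^2-8\delta D$. This is positive if at least $D/4$ clouds have $|x_j|=1$.

Otherwise, clouds with $|x_j|<1$ account for more than $3D/4$ on each side. We claim that every unit with $q\ge|x_i|-D/2$ is then good.

- Suppose a buyer's test has $\pi'<\pi-\tau-2\delta$. By (7), all sellers with $|x_j|<1$ stop selling. Then $K'\ge3D/4-(1+\delta)D/2>0$. So $E'=0$, which contradicts (10).
- Suppose a seller's test has $\pi'>\pi+\tau+2\delta$. All buyers with $x_j<1$ stop buying. Then $K'\le\delta D-3D/4+D/2<0$, which contradicts (3).

Each side therefore has good units of measure at least $D/2$. Pair $D/2$ good units from each side, and use (11) for the remaining pairs. The surplus is at least

$$\tfrac D2(2\tau-6\delta)-\tfrac D2\cdot6\delta-\delta D>0.\qquad∎$$

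## Appendix C: Proof of Lemma 2

Let $J$ be the interval. If $\kappa$ is constant on $J$, then so is $\xi$.

Otherwise $J$ meets some interval $(4k,4k+1)$, so $J\subset[4k-1,4k+2]$. On $J$ we then have $\sigma=k\epsilon$ and $k(\ell-\epsilon)\le\kappa\le(k+1)(\ell-\epsilon)$. For $\theta\in J$, the price $y(x;\theta)$ can depend on $\theta$ only if $x$ lies in one of the disjoint closed intervals

$$I_j=[\,2j-(k+1)(\ell-\epsilon),\ 2j-k(\ell-\epsilon)\,],\qquad j\in\mathbb Z.$$

Suppose $\xi(\theta')$ lies outside all $I_j$ for some $\theta'\in J$. It is then a local maximizer for every parameter in $J$. By strict concavity, $\xi$ is constant on $J$.

In the remaining case, continuity puts all of $\xi(J)$ in a single $I_j$. This interval is shorter than $\ell$. Moreover,

$$I_j-k\epsilon=[\,2j-(k+1)\ell+\epsilon,\ 2j-k\ell\,].$$

Since $2j$ is a multiple of $\ell$, the function $\varphi$ is constant on this set. ∎

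## Appendix D: Proof of Theorem 2

A statement holds *typically* if it fails in an $o(1)$ fraction of slots, uniformly over the strategies of cloud $i$. Write $X\lesssim X'$ if, for every $\eta>0$, typically $X\le X'+\eta$. Put $\theta(t)=\theta(b(t))$.

**Step 1: The reference point.** Let $\xi_j(\theta)$ maximize $u_j-Y(\cdot\,;\theta)$ on $[-1,1]$. It is continuous and nonincreasing in $\theta$. The function $\bar E(\theta)=E(\theta,\xi(\theta))$ therefore decreases at rate at least 12.

By (8), $\bar E(-\Theta)\ge F$ and $\bar E(\Theta)\le2W-F<0$. Let $\theta^*$ be the root of $\bar E$. Put $\xi^*=\xi(\theta^*)$ and $J=[\theta^*-\frac12,\theta^*+\frac12]$. By (8), $-2W\le\sum_j\xi_j^*\le0$.

By (6), $0\le Y(x;\theta^*)-\pi(\theta^*)x\le3\tau$. Since each $u_j$ is nondecreasing, some maximizer $z$ of $\Pi^*$ has $\sum_jz_j=0$. Comparing each $\xi_j^*$ with $z_j$ gives

$$\sum_ju_j(\xi_j^*)\ge\Pi^*-3\tau F-6W.$$

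Also $u_j(\xi_j^*)\le u_j(0)+(\xi_j^*)^+$. Thickness and (2) now give $\sum_j(\xi_j^*)^+\ge\rho F/2$. By Lemma 2 and monotonicity,

$$K(\xi(\theta))\ge\delta\rho F/2-2W-2\ell F>4\qquad\text{for }\theta\le\theta^*+\tfrac12.\tag{12}$$

**Step 2: A bound on $\theta(t)$ bounds demand.** For $j\ne i$, we claim:

$$\text{if typically }\theta(t)\le c,\text{ then }g(b_j(t);c)\lesssim\xi_j(c).\tag{13}$$

The function $M(v)=\max_x\{vx-Y(x;c)\}$ has derivative $g(v;c)$. Let $v$ minimize $G_j+M$ on $[0,1]$, and put $r=g(v;c)$. By convexity, $v$ also minimizes $w\mapsto G_j(w)+wr$. Thus $u_j(x)\le G_j(v)+vx$ for all $x$, with equality at $r$. It follows that $r=\xi_j(c)$.

When $\theta(t)\le c$, monotonicity and the Lipschitz bound on $g$ give

$$(b_j-v)^+(x_j-r)\ge\tau\big((g(b_j;c)-r)^+\big)^2.$$

In the other slots the left side is at least $-2$. Lemma 1(c) now proves (13). The same argument proves (13) with both inequalities reversed.

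**Step 3: Typically $\theta(t)\in J$.** Let $\bar c$ be the infimum of the numbers $c$ for which typically $\theta(t)\le c$. Suppose $\bar c\ge\theta^*+1/4$. For $c\in(\bar c,\bar c+1)$, (13) gives

$$E(c,g(b(t);c))\lesssim\bar E(c)+2\le-1.$$

By uniform continuity, there is an $\eta>0$, independent of $c$, such that the rounded excess demand at $c-\eta$ is typically negative. Then typically $\theta(t)<c-\eta$. For $c<\bar c+\eta$ this contradicts the definition of $\bar c$.

Likewise, let $\underline c$ be the supremum of the typical lower bounds on $\theta(t)$, and suppose $\underline c\le\theta^*-1/4$. At each $c<\underline c$, the reverse of (13) and (12) give $E\gtrsim1$ and $K\gtrsim1$. Both stay positive at $c+\eta$, which gives the same contradiction.

**Step 4: The offered terms are fixed.** Let $c=\theta^*+1/2$, $\theta\in J$ and $j\ne i$. Apply Lemma 2 to the valuation $x\mapsto b_j(t)x$, then apply (13), and then apply Lemma 2 to $u_j$:

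$$\varphi(g(b_j(t);\theta)-\sigma(\theta))=\varphi(g(b_j(t);c)-\sigma(\theta))\lesssim\varphi(\xi_j(c)-\sigma(\theta))=\varphi(\xi_j^*-\sigma(\theta)).$$

The other endpoint of $J$ gives the reverse inequality. Both hold uniformly in $\theta$, because $\varphi$ is Lipschitz.

For any $\eta>0$, the rounded excess demand at the profile $(w,b_{-i}(t))$ is therefore typically within $\eta$ of

$$E^\infty(\theta,w)=E\big(\theta,(g(w;\theta),\xi_{-i}^*)\big),$$

simultaneously for all $\theta\in J$ and $w\in[0,1]$. By (12) and (13), the guard is typically positive on this whole set.

The function $E^\infty(\cdot,w)$ decreases at rate at least 12, and $|E^\infty(\theta^*,w)|\le2$. Its root $\theta^\infty(w)$ is thus within $1/6$ of $\theta^*$. For $\eta<1$, the value $\theta(w,b_{-i}(t))$ is typically within $\eta/12$ of this root for every $w$.

Define $U_i^\infty$ by (1), using the allocation rule $w\mapsto g(w;\theta^\infty(w))$. Uniform continuity of $g$ proves the first assertion.

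**Step 5: Optimality.** Let $\Omega_i=\min_{v\in[0,1]}\{G_i(v)+U_i^\infty(v)\}$. One-slot truthfulness gives $vx_i-P_i\le U_i(v,b_{-i}(t))$, whatever cloud $i$ bids. By Lemma 1(a) and Step 4, no strategy earns more than $\Omega_i+o(1)$. By Lemma 1(b) and Step 4, backpressure earns at least $\Omega_i-o(1)$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

The individual bound follows from Lemma 1(b), because $U_i\ge0$ and $G_i\ge u_i(0)$.

Fix $b$, and let $\hat\pi$ be the projection of $\pi(\theta(b))$ onto $[0,1]$. If $\hat\pi+4\tau<w\le b_i$, then $\theta(w,b_{-i})\le\theta(b)$, and (7) gives $x_i(w,b_{-i})=1$. The same argument applies to sales. By (1), $U_i(b)\ge|b_i-\hat\pi|-4\tau$.

For a maximizer $z$ of $\Pi^*$, this gives $\sum_iU_i(b)\ge\sum_ib_iz_i-4\tau F$. Since $G_i(b_i)+b_iz_i\ge u_i(z_i)$, Lemma 1(b) proves Theorem 3.

Without the guard, $\theta(b)$ is the root of $E$. By (8), it lies in $(-\Theta,\Theta)$, and $0\le S-D\le2W$. Monotonicity holds as before. One bid moves the root by at most $1/6$, so every unit is good and the deficit is at most $2W$. Appendix D used thickness only for (12), which is no longer needed. The proof of Theorem 3 is unchanged. ∎

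## Appendix F: Proof of Theorem 4

### 1) Our auctions are regular

Anonymity is immediate. Substitutes holds because $\theta(b)$ is nondecreasing in $b$.

Let $x(\theta)$ be any nonincreasing vector function with $\min\{E,K\}=0$ at two points $\theta<\theta'$. Then $E>0$ at $\theta$, so $K(x(\theta))=0\le K(x(\theta'))$. This forces $x(\theta)=x(\theta')$.

If $b^n\to b$, every limit point of $\theta(b^n)$ is such a zero for $x(\theta)=g(b;\theta)$. This proves continuity.

At a rest point, (4) says that $b_j$ is a supergradient of $u_j$ at $x_j(b)$. Hence $x(b)=\xi(\theta(b))$. Applying the same observation to $\xi$ proves that the rest allocation is unique. Without the guard, the zero itself is unique.

### 2) Order properties

Now fix any regular auction. Swapping two bids shows that

$$b_j\le b_k\ \Rightarrow\ x_j(b)\le x_k(b).\tag{14}$$

Call $b\in\prod_j[0,h_j]$ a *subsolution* if it satisfies the first condition in (4). Call it a *supersolution* if it satisfies the second.

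Subsolutions form a closed set that contains 0. By substitutes, this set is closed under coordinatewise maxima. So there is a greatest subsolution $b$ below any supersolution $\tilde b$.

This $b$ is a rest point. To see it, suppose $x_j(b)<r_j$ and $b_j<h_j$. If $b_j<\tilde b_j$, then $b_j$ could be raised. If $b_j=\tilde b_j$, then $x_j(b)\ge x_j(\tilde b)\ge r_j$. Both cases are impossible.

Taking $\tilde b=h$ gives a greatest rest point. It is nondecreasing in all $h_j$ and $r_j$, and it gives identical clouds identical bids.

A cloud of type $(h,2)$ bids $h$ at every rest point. We say it is *pinned* at $h$.

### 3) What equilibrium forces

**Lemma 3.** *Fix simple rivals of cloud $i$. Suppose backpressure is a long-run equilibrium whenever $i$ is pinned. Let $\beta(w)$ be the rivals' greatest subsolution when $i$ bids $w$, and let $X(w)=x_i(w,\beta(w))$. If $X(1)>0$ and $X(w)>0$, then $x_i(w,\beta(1))=X(w)$.*

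*Proof.* The function $\beta$ is nondecreasing. It is right-continuous, because limits of subsolutions are subsolutions. Hence $X$ is right-continuous and Riemann integrable.

Suppose $i$ always bids $w$ and each rival starts with $b_j\le h_j$. Let $\bar b_j$ be the infimum of the typical upper bounds on $b_j(t)$. A bid above $h_j$ falls, so $\bar b_j\le h_j$.

We claim that $\bar b$ is a subsolution. Suppose $\bar b_j>0$ and $x_j(w,\bar b)>r_j$. For a small $\eta\in(0,\bar b_j)$, typically $b_j(t)\ge\bar b_j-\eta$ implies $x_j(t)\ge r_j+\eta$. Every $v\in[0,h_j]$ minimizes $G_j(v)+vr_j$. Lemma 1(c) with $v=\bar b_j-\eta$ thus gives $\langle(b_j-v)^+\rangle=o(1)$. This contradicts the definition of $\bar b_j$. Hence $b_{-i}(t)\lesssim\beta(w)$.

Put $H(w)=\int_0^wx_i(s,\beta(w))^+\,ds$. Pin $i$ at a value $v$ with $X(v)>0$, and start from the rest point $(v,\beta(v))$. By (1), backpressure earns $H(v)-2v$.

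Cloud $i$ could instead bid $w<v$ forever and choose $a=x_i$. By (1), substitutes and the bound on $b_{-i}(t)$, it then earns at least $H(w)+(v-w)X(w)-2v-o(1)$. Equilibrium therefore requires

$$H(v)\ge H(w)+(v-w)X(w).$$

Take a partition of $[0,1]$, retain the points where $X>0$, and sum this inequality over consecutive retained points. Refining the partition gives $H(1)\ge\int_0^1X(s)^+\,ds$.

By substitutes, $x_i(s,\beta(1))\le X(s)$ for all $s$. Their positive parts therefore agree almost everywhere. By right-continuity, they agree everywhere. ∎

### 4) The hard federations

Let $n=\lfloor F/10\rfloor$, $L=n^{2/3}/40$ and $m=\lfloor n/(200L)\rfloor$. For large $F$ we have $L\ge F^{2/3}/200$ and $1\le m\le L$. Any federation with $2n$ clouds pinned at 1 and $2n$ pinned at 0 is $1/6$-thick.

Suppose the lower bound fails. Take any profile $b$ with at least $2n$ bids equal to 1 and at least $2n$ equal to 0, and let $\mu$ be a median. In the federation pinned at $b$, the optimal gain from trade is $\sum_j|b_j-\mu|$. Hence

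$$\sum_jb_jx_j(b)\ge\sum_j|b_j-\mu|-L.\tag{15}$$

The right side is positive, so some cloud buys. By (14), every cloud that bids 1 buys a positive amount.

*Federation $k$* consists of the following clouds:

- $F-6n$ clouds pinned at 0;
- $n$ *floor* clouds of type $(1,1/4)$;
- $n$ *ladder* clouds of types $(1,\frac14+\frac j{4n})$, for $j=1,\dots,n$;
- $4n$ *drivers*, of which $k$ are *on* (pinned at 1) and the rest are *off* (type $(1,1/2)$).

We use only $k=11n/4+O(L)$. Thus more than $2n$ drivers are on and at least $n+m$ are off.

Consider a rest point of such a federation, or of one of the variants below. Define $\tilde r_j=r_j$ for floor clouds, ladder clouds and off drivers. Define $\tilde r_j=1$ for on drivers and $\tilde r_j=-1$ for clouds pinned at 0. For any other cloud, define $\tilde r_j=x_j$. Put $Z=\sum_j\tilde r_j$.

By (4), $b_j(x_j-\tilde r_j)\le0$ and $(1-b_j)(\tilde r_j-x_j)\le0$. Together with feasibility, these give

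$$\sum_jb_jx_j\le\sum_j(b_j-\mu)\tilde r_j+\min\{\mu Z,-(1-\mu)Z\}.$$

At the greatest rest point, let $p$ be the off drivers' bid and $\lambda$ the floor bid. Each of these groups has at least $n$ members, all with $|\tilde r_j|\le1/2$. So (15) yields

$$\tfrac n2\big(|p-\mu|+|\lambda-\mu|\big)+\max\{-\mu Z,(1-\mu)Z\}\le L.\tag{16}$$

Both terms on the left are nonnegative. Write $p_k,\lambda_k,Z_k$ for the values in federation $k$. We have $Z_k=k/2-11n/8+O(1)$ and $Z_{k+1}=Z_k+1/2$.

### 5) Prices must move slowly

**Lemma 4.** *If $Z_k\ge-5L$ and $p_k\le1/2$, then $\lambda_{k+m}\le p_k$.*

*Proof.* Suppose $\lambda_{k+m}>p_k$. Select $m$ off drivers of federation $k$.

In *state* $(\nu,r)$, the first $\nu$ selected drivers are on, and the others are *parked* with type $(p_k,1/2)$. The ladder loads are $r$, each between its original value and $1/2$. Let $b(\nu,r)$ be the greatest rest point of this state.

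For $\nu<m$, let $s(\nu,r)$ be a parked driver's allocation, projected onto $[1/4,1/2]$. Set $s(m,r)=1/4$. Three facts follow.

- At the original loads, $b(0,r)$ is the greatest rest point of federation $k$. Since $p_k<1$, we have $s(0,r)=1/2$.
- The function $s$ is nonincreasing in $\nu$. Indeed, a parked driver receiving less than $1/2$ already bids its cap $p_k$, and the other bids rise with $\nu$.
- A ladder cloud with $r_j>s(\nu,r)$ bids more than $p_k$. Otherwise (14) would give $x_j\le s(\nu,r)<r_j$, contrary to (4). The comparison is with a parked driver if $\nu<m$, and with a floor cloud if $\nu=m$.

*Claim.* If $\nu<m$ and $s(\nu+1,r)<r_j<s(\nu,r)$, then raising the ladder load $r_j$ to $s(\nu,r)$ leaves $s(\nu,\cdot)$ unchanged.

Let $i$ be the next selected driver and put $w=b_i(\nu,r)\le p_k$. In the notation of Lemma 3,

$$b(\nu,r)=(w,\beta(w)),\qquad b(\nu+1,r)=(1,\beta(1)).$$

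Here $X(w)\ge s(\nu,r)>0$, and $X(1)>0$ by the remark after (15). By Lemma 3, driver $i$ also receives $X(w)$ at the profile $\tilde b=(w,\beta(1))$.

The third fact gives $\tilde b_j>p_k\ge w$. By (14), $x_j(\tilde b)\ge X(w)\ge s(\nu,r)$. Every other rival receives at least as much at $\tilde b$ as at $b(\nu+1,r)$. So $\tilde b$ is a supersolution for state $\nu$ with the raised load.

The profile $b(\nu,r)\le\tilde b$ is still a subsolution, so some rest point lies between the two. By substitutes, driver $i$ receives $X(w)$ there. Uniqueness of the rest allocation proves the claim.

Now start from the original loads, with $s_0=1/2$. For $\nu=0,\dots,m-1$, do the following. While some ladder load satisfies $s(\nu+1,r)<r_j<s_\nu$, raise it to $s_\nu$. When none does, set $s_{\nu+1}=s(\nu+1,r)$.

Each round ends after at most $n$ raises. By the claim, $s(\nu,r)=s_\nu$ throughout round $\nu$. The gaps $\Delta_\nu=s_\nu-s_{\nu+1}$ are therefore nonnegative and sum to $1/4$.

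At least $2n\Delta_\nu-1$ original loads lie in $(s_{\nu+1},s_{\nu+1}+\Delta_\nu/2]$. Each of them is raised by at least $\Delta_\nu/2$. By the Cauchy–Schwarz inequality, the total raise is at least

$$n\sum_\nu\Delta_\nu^2-\frac18\ge\frac n{16m}-\frac18\ge12L.$$

Let $\nu$ be the last round with a raise, and consider state $\nu$ with the final loads. Since $s_\nu>1/4$, each parked driver receives more than $1/4$. Hence

$$Z\ge Z_k+12L-m/4>4L.$$

On the other hand, (4) and (14) force the floor bid to be at most $p_k\le1/2$. Then (16) gives $\mu\le3/4$, and hence $Z\le4L$. This is a contradiction. ∎

### 6) Completing the proof

Choose $k$ with $-5L\le Z_k\le-4L$. By (16), $p_k\le1/4+2L/n$.

By Lemma 4 and (16), switching on $m$ more drivers raises $p$ by at most $2L/n$, provided $p\le1/2$ beforehand. Do this $N=\lceil18L/m\rceil$ times. As $n\to\infty$, the quantity $2(N+1)L/n$ tends to $9/80<1/4$. For large $F$, the bid $p$ therefore stays at most $1/2$ throughout.

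At the end, $Z_{k+Nm}\ge4L$. So (16) gives $p_{k+Nm}\ge3/4-2L/n>1/2$. This contradiction proves the theorem. ∎
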